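\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\step}[2]{\medskip\textit{Step #1. #2.}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large On the Power of Tests for Complete Independence\\[3pt] Based on Squared Correlations}

\vspace{20pt}

{\small
\noindent{\bf Abstract.}
Suppose that $n$ observations are drawn from a $p$-dimensional normal population. The tests for complete independence of Schott (2005) and Mao (2014) use the sample correlations only through their squares. We ask whether any other function of the squared correlations gives a better test. Let $p\to\infty$ with $\limsup p/n<1/2$, and consider dense alternatives, whose correlations are $O((np)^{-1/2})$. We obtain an asymptotic expansion of the likelihood ratio of the whole array of squared correlations. It shows that Schott's and Mao's tests are asymptotically uniformly most powerful among all tests that use only the squares and are invariant under relabelling of the variables. Against equicorrelation, invariance is not needed. This holds even for alternatives that the largest sample eigenvalue detects with vanishing error. Some restriction on the dimension is necessary: when $p\ge n$, the squares determine the spectrum of the sample correlation matrix, and Schott's test is no longer optimal.
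}

\section{Introduction}

When many variables are recorded on a moderate number of subjects, one of the first questions is whether the variables are related at all. Each dependence may be far too weak to be seen by itself, so the evidence has to be pooled over all pairs. As the directions of the dependences are unknown, it is customary to square the sample correlations before pooling them.

Let $\mathbf x_1,\dots,\mathbf x_n$ be a random sample from $N_p(\mu,\Sigma)$, where $\Sigma$ is positive definite with correlation matrix $\Gamma=(\rho_{ij})$, and let $R_n=(r_{ij})$ be the matrix of Pearson correlations. We write $m=n-1$. The symbols $\Phi$ and $z_\alpha$ denote the standard normal distribution function and its upper $\alpha$ point, where $\alpha\in(0,1)$ is fixed. The problem of complete independence is
\begin{equation}\label{H0}
H_0:\Gamma=I_p\quad\mbox{vs}\quad H_a:\Gamma\ne I_p.
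\end{equation}
Schott (2005) and Mao (2014) reject $H_0$ for large values of
\[
t_{np}=\sum_{i<j}r_{ij}^2\qquad\mbox{and}\qquad T_{np}=\sum_{i<j}\frac{r_{ij}^2}{1-r_{ij}^2},
\]
respectively. Let $t^*_{np}$ and $T^*_{np}$ be these statistics standardized by their exact null means and variances. Chang and Qi (2017) prove that both have standard normal limits under $H_0$ whenever $n$ and $p$ diverge. They also recommend referring
\[
t^c_{np}=\sqrt{p(p-1)}\,t^*_{np}+\tfrac12p(p-1),\qquad T^c_{np}=\sqrt{p(p-1)}\,T^*_{np}+\tfrac12p(p-1)
\]
to the $\chi^2_{p(p-1)/2}$ distribution. In their simulation with equicorrelated variables, Schott's and Mao's statistics have almost the same power. This suggests asking whether that power is the most that squared correlations can give.

Call a test \emph{sign-blind} if it is a measurable function of the array $(r_{ij}^2)_{i<j}$ with values in $[0,1]$. Call it \emph{symmetric} if it is unchanged when the $p$ variables are relabelled. Sums of transformed squares and the maximum of the $|r_{ij}|$ give sign-blind tests, as does every rule for combining the two-sided pairwise $P$-values. So do the eigenvalues of the matrix $(r_{ij}^2)$ and all statistics of a network obtained by thresholding $|r_{ij}|$.

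The known results on optimality are of a different kind. Cai and Ma (2013) show that a Frobenius-norm test for covariance matrices attains the minimax separation rate, and Leung and Shao (2019) obtain the corresponding result, with an asymptotic power analysis, for $t_{np}$. Onatski, Moreira and Hallin (2013) derive the power envelope of eigenvalue-based tests against a spiked covariance matrix, and find that quadratic tests lie below it. Recently, Hansen, Ploberger and Tong (2026) prove local optimality of the Frobenius covariance test for dense alternatives drawn from a Gaussian orthogonal mixing law. They note that it can be improved against a spike above the threshold of Baik, Ben Arous and P\'ech\'e (2005). All these bounds apply to classes of tests that can compute the largest sample eigenvalue. They therefore cannot limit the power against an alternative that this eigenvalue detects.

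If $p^3/n\to0$, the entries of a Wishart matrix may be treated as independent (Jiang and Li, 2015; Bubeck et al., 2016). No such reduction is available when $p$ is proportional to $n$, even after the signs are removed. The likelihood of the squares is then a sum over $2^{p(p-1)/2}$ sign patterns of a density that is far from a product.

In this paper we find the asymptotic form of this likelihood against dense alternatives when $\limsup p/n<1/2$, and deduce that Schott's and Mao's tests are optimal among symmetric sign-blind tests. We also show that the conclusion is false when $p\ge n$. The intermediate range is left open.

The constant $1/2$ is the weak recovery threshold for real phase retrieval found by Mondelli and Montanari (2019), and the first step of our proof adapts their second moment calculation. To pass from the impossibility of recovering signs to a statement about likelihood ratios, we prove an inequality for conditional expectations of sums. Its proof uses the formula of Russo (1981) in the manner of the differential inequalities of percolation theory (Aizenman and Barsky, 1987), and is also related to the pinning argument of Montanari (2008). For sparse random graphs, Mossel, Sly and Sohn (2024) connect weak recovery with contiguity by another method.

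Section~\ref{main} states the results. Section~\ref{numerical} compares the optimal power with published simulations, and Section~\ref{proofs} contains the proofs.

\section{Main Results}\label{main}

We give three theorems. The first describes the likelihood ratio of the squared correlations, the second establishes the optimality of Schott's and Mao's tests, and the third treats $p\ge n$. In the first two we assume
\begin{equation}\label{dim}
p=p_n\to\infty\quad\mbox{and}\quad\limsup_{n\to\infty}p/n<1/2.
\end{equation}

For an arbitrary constant $K\ge1$, let $\cG(K)$ be the set of $p\times p$ correlation matrices such that
\[
\max_{i\ne j}|\rho_{ij}|\le K(mp)^{-1/2}\quad\mbox{and}\quad\lambda_{\min}(\Gamma)\ge1/K.
\]
This is the scale at which Schott's test has nontrivial power when the dependence is spread over all pairs. No pattern is imposed on the correlations or on their signs. Define
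\[
W_\Gamma=\frac m2\sum_{i<j}\rho_{ij}^2(mr_{ij}^2-1),\qquad
v_\Gamma=\Big(\frac{m^2}{2}\sum_{i<j}\rho_{ij}^4\Big)^{1/2},\qquad
a_\Gamma=\frac{m}{\sqrt{p(p-1)}}\sum_{i<j}\rho_{ij}^2 .
\]
On $\cG(K)$ we have $a_\Gamma\le v_\Gamma\le K^2/2$, and $a_\Gamma=v_\Gamma$ exactly when all $|\rho_{ij}|$, $i<j$, are equal. Write $E_\Gamma$ and $E_0$ for expectation under $\Gamma$ and under $H_0$. Let $\Lambda_\Gamma$ be the density of the law of $(r_{ij}^2)_{i<j}$ under $\Gamma$ with respect to its law under $H_0$.

\begin{theorem}\label{thm1}
Assume \eqref{dim} and let $\Gamma=\Gamma_n\in\cG(K)$. Under $H_0$, the sequence $\Lambda_\Gamma$ is uniformly integrable,
\begin{equation}\label{lan}
\log\Lambda_\Gamma=W_\Gamma-\tfrac12v_\Gamma^2+o_P(1),
\end{equation}
and $W_\Gamma\overset d\to N(0,v^2)$ if $v_\Gamma\to v$. Consequently, any sign-blind tests $\phi_n$ with $\limsup E_0\phi_n\le\alpha$ satisfy
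\begin{equation}\label{env}
E_\Gamma\phi_n\le\Phi(v_\Gamma-z_\alpha)+o(1).
\end{equation}
\end{theorem}

Thus the squares carry asymptotically no information about the signs of the $\rho_{ij}$. Two members of $\cG(K)$ with the same absolute entries cannot be told apart by sign-blind tests, although their spectra may be very different.

The expansion \eqref{lan} has the form one would expect for independent $r_{ij}^2$, but the squares are far from independent once $p/n^{2/3}\to\infty$. To see this, put $y_{ij}=mr_{ij}^2-1$. Under $H_0$, the conditional mean of $y_{13}y_{23}$ given the first two variables is $2y_{12}/(m+2)$. Hence $\sum_{i<j<k}y_{ij}y_{jk}y_{ik}$ has mean of order $p^3/n$ and variance $O(p^3+p^4/n^2)$. For independent entries with the same marginal law, it would have mean zero and variance $O(p^3)$. The same exponent occurs for even connection functions in Bangachev and Bresler (2023).

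The weights in $W_\Gamma$ depend on the alternative. The next theorem shows that a symmetric test cannot profit from them. Let $\bar\Gamma$ be the equicorrelation matrix whose common correlation is the root mean square of the $\rho_{ij}$, $i<j$.

\begin{theorem}\label{thm2}
Assume \eqref{dim} and let $\Gamma=\Gamma_n\in\cG(K)$.\\
(i) Any symmetric sign-blind tests $\phi_n$ satisfy $E_\Gamma\phi_n-E_{\bar\Gamma}\phi_n\to0$. If also $\limsup E_0\phi_n\le\alpha$, then
\begin{equation}\label{ump}
E_\Gamma\phi_n\le\Phi(a_\Gamma-z_\alpha)+o(1).
\end{equation}
(ii) Each of the four tests of nominal level $\alpha$ based on $t^*_{np}$, $T^*_{np}$, $t^c_{np}$ and $T^c_{np}$ has power $\Phi(a_\Gamma-z_\alpha)+o(1)$.
\end{theorem}

Since the sequence $\Gamma_n$ is arbitrary, the error terms are uniform over $\cG(K)$. The four tests are therefore asymptotically uniformly most powerful on $\cG(K)$ among symmetric sign-blind tests. If all $|\rho_{ij}|$ are equal, \eqref{env} shows that they are asymptotically most powerful among all sign-blind tests, including those designed with knowledge of $\Gamma$.

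The last theorem shows how much is lost by squaring, and that a condition on $p$ is needed.

\begin{theorem}\label{thm3}
(i) If $p\ge n\ge3$, there is a symmetric function of $(r_{ij}^2)_{i<j}$ that equals the spectrum of $R_n$ almost surely, for every $\Gamma$.\\
(ii) Let $p/n\to c\in(0,\infty)$, and let $\rho_{ij}=\kappa/(p+\kappa)$ for all $i\ne j$, where $\kappa>\sqrt c$ is fixed. Then the power of Schott's test tends to $\Phi(\kappa^2/(2c)-z_\alpha)<1$, while a test based on $\lambda_{\max}(R_n)$ has size tending to zero and power tending to one. If $p\ge n$, the latter test can be taken symmetric and sign-blind.
\end{theorem}

The two power statements in (ii) are of a known type; see Baik and Silverstein (2006) and Cutting, Paindaveine and Verdebout (2022). We need them for the following contrast. If $c<1/2$, these alternatives can be detected without error from $R_n$, yet no function of the squares improves on Schott's test. If $p\ge n$, the squares alone suffice for detection without error.

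We do not know where between $p=n/2$ and $p=n$ the change occurs. Our proof reveals all signs outside one row of $R_n$, so the constant $1/2$ may not be sharp. Also, the function in part (i) uses exact values and an exhaustive search, and is not proposed for practical use.

\section{Numerical Comparison}\label{numerical}

Chang and Qi (2017, Table 2) estimate powers at level $0.05$ from $10000$ replications, with all correlations equal to $0.02$. Table~\ref{tab} takes from their study every case with $10\le p<n/2$ and adds the limiting optimal power in \eqref{ump}. No new simulation was run.

\begin{table}[h]
\small\centering
\caption{Limiting optimal power of sign-blind tests, and simulated powers}\label{tab}
\begin{tabular}{rrcccc}
\hline
$n$&$p$&$a_\Gamma$&$\Phi(a_\Gamma-z_{0.05})$&$t^c_{np}$&$T^c_{np}$\\
\hline
30&10&0.055&0.056&0.0581&0.0604\\
60&10&0.112&0.063&0.0677&0.0703\\
60&20&0.230&0.079&0.0843&0.0853\\
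100&10&0.188&0.073&0.0777&0.0778\\
100&20&0.386&0.104&0.1212&0.1211\\
200&10&0.378&0.103&0.1085&0.1076\\
200&20&0.776&0.192&0.2045&0.2041\\
200&50&1.970&0.627&0.5763&0.5754\\
\hline
\end{tabular}
\end{table}

The bound is asymptotic, and the simulated values fall on both sides of it. They are within $0.02$ of the bound in the first seven rows and about $0.05$ below it in the last. The close agreement of the last two columns is in line with Theorem~\ref{thm2}(ii).

\section{Proofs}\label{proofs}

We may write $r_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}$, where $S=X'X$ and $X=(X_1,\dots,X_p)$ is an $m\times p$ matrix with independent $N_p(0,\Gamma)$ rows. Let $f_\Gamma$ be the density of $X$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm1}.}

The main task, completed in Step 5, is to show that the power function of a sign-blind test is nearly even in each $\rho_{ij}$ separately. We begin with some notation.

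Fix $\gamma<1/2$ such that $p\le\gamma m$. Constants $c,C>0$ depend only on $K$ and $\gamma$, and $p$ is taken large. We write $Y=O_*(a)$ if, for every $r<\infty$, $\|Y\|_r\le C_ra$ for all large $p$, uniformly in $\Gamma$, $n$ and any indices. For polynomials of bounded degree in normal variables it is enough to check $r=2$ (Janson, 1997, Chapter 5). A quantity is \emph{negligible} if it is $O(p^{-r})$ for every $r$.

Put $H=\Gamma-I$ and $\Omega=\Gamma^{-1}$, and let $e_i$ denote the coordinate vectors. Since $\Omega-I=-\Omega H=-H+H\Omega H$, we have
\begin{equation}\label{omega}
\begin{gathered}
|\Omega_{ij}-\delta_{ij}|\le C(mp)^{-1/2},\qquad |\Omega_{ii}-1|\le C/m,\\
|(\Omega-I)e_i|\le Cm^{-1/2},\qquad \|H\|_F+\|\Omega-I\|_F\le C.
\end{gathered}
\end{equation}

For $i\ne j$, let $\theta_{ij}=\sqrt m\,\rho_{ij}$, so that $|\theta_{ij}|\le Kp^{-1/2}$, and let $\partial_{ij}=\partial/\partial\theta_{ij}$. If $D$ is a polynomial in the $\partial_{ij}$ with constant coefficients, its \emph{score} is $U(D)=Df_\Gamma/f_\Gamma$. Thus $DE_\Gamma F=E_\Gamma[U(D)F]$ for bounded $F$. Set $\cA=\sigma(|S_{ij}|:i\le j)$ and define the seminorm
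\begin{equation}\label{seminorm}
[D]_\Gamma=\|E_\Gamma(U(D)\mid\cA)\|_2=\sup_F|DE_\Gamma F|,
\end{equation}
where $F$ ranges over bounded $\cA$-measurable functions with $E_\Gamma F^2\le1$.

The score of $\partial_{ij}$ is the entry $u_{ij}$ of the matrix $u=m^{-1/2}\Omega(S-m\Gamma)\Omega$. For fixed vectors $a,b$ we have $m^{-1/2}a'(S-m\Gamma)b=O_*(|a||b|)$. Hence $u_{ij}=O_*(1)$ for all $i,j$, and
\begin{equation}\label{uzeta}
u_{ij}=\zeta_{ij}+O_*(p^{-1/2})\quad(i\ne j),\qquad\mbox{where }\zeta_{ij}=S_{ij}/\sqrt m.
\end{equation}

We shall sometimes add variables to the model. An \emph{enlargement} $\tilde\Gamma$ of $\Gamma$ has at most $\epsilon p$ new indices, each with a parent in $\{1,\dots,p\}$; an old index is its own parent. Two distinct indices receive the correlation of their parents if the parents differ, and correlation zero otherwise. Exchanging two indices with the same parent leaves $\tilde\Gamma$ unchanged. Since $\|\tilde\Gamma-\Gamma\oplus I\|_F^2\le2\epsilon K^2$, we can fix $\epsilon=\epsilon(K,\gamma)>0$ so that $(1+\epsilon)\gamma<1/2$ and every enlargement belongs to the class $\cG(2K)$ of its own dimension. Each estimate below is proved for all $K$ and all $\gamma<1/2$, so later steps may apply it to enlargements.

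\step{1}{The signs in one row cannot be recovered}
Let $\cB_i$ be generated by the columns $X_j$, $j\ne i$, and by $|S_{i1}|,\dots,|S_{ip}|$. Then $\cA\subset\cB_i$. Let $X^\sharp$ be a conditionally independent copy of $X$ given $\cB_i$, and mark functions of $X^\sharp$ by $\sharp$. We claim that
\begin{equation}\label{overlap}
\sum_{k\ne i}\zeta_{ik}\zeta_{ik}^\sharp=O_*(p^{3/5}).
\end{equation}
Omitting one term, or changing each $\zeta_{ik}$ by $O_*(p^{-1/2})$, changes the sum by $O_*(p^{1/2})$ and does not affect the claim.

Take $i=1$. Put $d=p-1$, $Y=(X_2,\dots,X_p)$, $\xi=|X_1|$ and $x=Y'X_1/\xi$. Let $h=(\rho_{1k})_{k\ge2}$ and $\Psi=(\rho_{jk})_{j,k\ge2}-hh'$. Given $\xi$, the vector $x$ is $N_d(\xi h,\Psi)$. In particular $x_k=\zeta_{1k}+O_*(m^{-1/2})$. Since $|x'x^\sharp|\le|x|^2=O_*(p)$, it suffices to show that $P(|x'x^\sharp|>p^{3/5})$ is negligible.

Let $P^\circ$ be the law under which $X_1$ is standard normal and independent of $Y$, and the rows of $Y$ are independent $N_d(0,\Psi)$. Then
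\[
dP_\Gamma/dP^\circ=\ell(\xi,x):=\exp\big(\xi h'\Psi^{-1}x-\tfrac12\xi^2h'\Psi^{-1}h\big).
\]
As $\Psi^{-1}$ is a principal submatrix of $\Omega$, the matrix $B=I-\Psi^{-1}$ satisfies $|\tr B|+\|B\|_F\le C$, and $\det\Psi^{-1}\le e^{-\tr B}\le C$. Under $P_\Gamma$ the variables $\log\ell$, $x'Bx$ and $|Bx|$ are $O_*(1)$, and $|x|^2=d+O_*(p^{1/2})$. Put $b=p^{1/100}$ and
\[
G=\{x:\ |x'Bx|\le b,\ |Bx|\le b,\ |x|^2\le2p\}.
\]
Outside an event of negligible probability, $x$ and $x^\sharp$ lie in $G$, and $\ell(\xi,x)$ and $\ell(\xi,x^\sharp)$ are at most $e^b$.

Under $P^\circ$, the conditional density of $x$ given $(Y,\xi)$ is a continuous function $g_Y(x)$, proportional to $(1-x'(Y'Y)^{-1}x)_+^{(m-d-2)/2}$. Let $\varphi_\Psi$ be the $N_d(0,\Psi)$ density, $\varphi=\varphi_I$, and let $\varepsilon$ be a diagonal matrix of independent uniform signs. The function
\[
Z=E_\varepsilon[\ell(\xi,\varepsilon x)g_Y(\varepsilon x)]/\varphi(x)
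\]
is the density of $(Y,\xi,(|x_k|)_k)$ under $P_\Gamma$ with respect to a probability measure. Hence $P_\Gamma(Z<e^{-b})\le e^{-b}$. Given $(Y,\xi,x)$, the copy $x^\sharp$ equals $\varepsilon x$ with probability $2^{-d}\ell(\xi,\varepsilon x)g_Y(\varepsilon x)/(Z\varphi(x))$. Up to a negligible term, $P(|x'x^\sharp|>p^{3/5})$ is therefore at most
\begin{equation}\label{second}
e^{3b}E_\varepsilon\int 1\{x\in G,\ \varepsilon x\in G,\ |x'\varepsilon x|>p^{3/5}\}\,
\frac{E^\circ[g_Y(x)g_Y(\varepsilon x)]}{\varphi(x)}\,dx.
\end{equation}

The function $E^\circ[g_Y(x)g_Y(y)]$ is a density of $(Y'w_1,Y'w_2)$, where $w_1,w_2$ are independent uniform unit vectors. The inner product $q=w_1'w_2$ has a density $\nu(q)\le C\sqrt m(1-q^2)^{(m-3)/2}$. Conditioning on $w_1,w_2$ gives, for almost all $(x,y)$, equality in
\begin{equation}\label{mix}
E^\circ[g_Y(x)g_Y(y)]\le\int_{-1}^1\psi_q^\Psi(x,y)\nu(q)\,dq,\qquad
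\psi_q^\Psi(x,y)=\frac{\varphi_\Psi(x)}{(1-q^2)^{d/2}}\,\varphi_\Psi\Big(\frac{y-qx}{\sqrt{1-q^2}}\Big).
\end{equation}
The left side is lower semicontinuous by Fatou's lemma, and the right side is continuous by dominated convergence. So the inequality holds for all $(x,y)$, including $y=\varepsilon x$.

For $x,y\in G$,
\begin{equation}\label{ratio}
\frac{\psi_q^\Psi(x,y)}{\psi_q^I(x,y)}
=\frac1{\det\Psi}\exp\Big(\frac{x'Bx+y'By-2qx'By}{2(1-q^2)}\Big)
\le C\exp\Big(\frac{b(1+|q|\sqrt m)}{1-q^2}\Big).
\end{equation}
Moreover, integration one coordinate at a time gives
\[
E_\varepsilon\int e^{\lambda x'\varepsilon x}\frac{\psi_q^I(x,\varepsilon x)}{\varphi(x)}\,dx=M(q,\lambda)^d,\qquad
M(q,\lambda)=\frac12\sum_\pm\big\{(1\mp q)^2\mp2\lambda(1-q^2)\big\}^{-1/2},
\]
whenever both braces are positive. Here $M(q,0)=(1-q^2)^{-1}$. Near the origin $M$ is smooth and even, so $M(q,\lambda)\le\exp(C(q^2+\lambda^2))$ there.

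Insert \eqref{mix} in \eqref{second} and split the range of $q$ into three parts. We bound their contributions apart from the factor $e^{3b}$.

(a) Suppose $1-q^2<e^{-4}$. For $x\in G$ we have $\psi_q^\Psi(x,y)/\varphi(x)\le Ce^p(1-q^2)^{-d/2}\varphi_\Psi(x)$. The contribution is at most $C\sqrt m\,e^{p-2(m-3-d)}\le C\sqrt m\,e^{-m/2}$.

(b) Suppose $1-q^2\ge e^{-4}$ and $|q|\sqrt m\ge p^{1/20}$. Because $\gamma<1/2$, we have $(m-3)/2-d\ge cm$, so that $\nu(q)M(q,0)^d\le C\sqrt m\,e^{-cmq^2}$. By \eqref{ratio}, the contribution is at most
\[
C\int_{p^{1/20}}^\infty e^{-cs^2+Cb(1+s)}\,ds\le Ce^{-cp^{1/10}/2}.
\]

(c) Suppose $|q|\sqrt m<p^{1/20}$. Use \eqref{ratio} and the exponential Markov inequality with $\lambda=\pm p^{-9/20}$. The contribution is at most $C\exp(Cp^{3/50}-p^{3/20}+Cp^{1/10})$.

All three bounds remain negligible after multiplication by $e^{3b}$. This proves \eqref{overlap}.

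\step{2}{Scores along paths of length three}
We show that
\begin{equation}\label{paths}
\sum_{k,l\ge3}[\partial_{12}\partial_{1k}\partial_{2l}]_\Gamma^2\le Cp^{9/10}.
\end{equation}
Differentiation of $u$ gives
\begin{equation}\label{du}
\partial_{kl}u_{ij}=-m^{-1/2}(\Omega_{ik}u_{jl}+\Omega_{il}u_{jk}+\Omega_{jk}u_{il}+\Omega_{jl}u_{ik})
-\Omega_{ik}\Omega_{jl}-\Omega_{il}\Omega_{jk},
\end{equation}
and $\partial_{kl}\Omega_{ij}=O(m^{-1/2})$. In particular, the score of a product of three derivatives is $O_*(1)$. The score of $\partial_{12}\partial_{1k}\partial_{2l}$ is
\[
u_{12}u_{1k}u_{2l}+u_{1k}\partial_{2l}u_{12}+u_{2l}\partial_{1k}u_{12}+u_{12}\partial_{1k}u_{2l}+\partial_{12}\partial_{1k}u_{2l}.
\]
By \eqref{omega} and \eqref{du},
\[
\partial_{2l}u_{12}=-m^{-1/2}u_{1l}+O_*(p^{-1}),\qquad \partial_{1k}u_{12}=-m^{-1/2}u_{2k}+O_*(p^{-1}).
\]
If $k\ne l$, only off-diagonal entries of $\Omega$ occur in the expression \eqref{du} for $\partial_{1k}u_{2l}$. The last two terms of the score are then $O_*(p^{-1})$. If $k=l$, they are $O_*(p^{-1/2})$.

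In $u_{2l}=m^{-1/2}(\Omega e_2)'(S-m\Gamma)\Omega e_l$, replace the first coordinates of $\Omega e_2$ and $\Omega e_l$ by zero, and call the result $\bar u_{2l}$. It is $\cB_1$-measurable and equals $u_{2l}+O_*(p^{-1})$. Thus
\begin{equation}\label{third}
U(\partial_{12}\partial_{1k}\partial_{2l})=u_{12}u_{1k}\bar u_{2l}-m^{-1/2}(u_{1k}u_{1l}+u_{2k}u_{2l})+\Delta_{kl},
\qquad\sum_{k,l\ge3}\|\Delta_{kl}\|_2^2\le C.
\end{equation}
For $i=1,2$, Step 1 and \eqref{uzeta} give
\[
\frac1m\sum_{k,l\ge3}\|E(u_{ik}u_{il}\mid\cB_i)\|_2^2=\frac1mE\Big(\sum_{k\ge3}u_{ik}u_{ik}^\sharp\Big)^2\le Cp^{1/5}.
\]
As $\cA\subset\cB_i$, only the first term in \eqref{third} remains to be treated.

Put $\Theta_k=E(u_{12}u_{1k}\mid\cB_1)$. Enlarge $\Gamma$ by $\lfloor\epsilon p\rfloor$ indices with parent $2$, and let $\tilde\cB_1\supset\cB_1$ be the corresponding $\sigma$-field of the enlarged model. For each new index $j$ and $3\le k\le p$, exchanging $2$ and $j$ shows that
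\[
\|E(\zeta_{12}\zeta_{1k}\mid\cB_1)\|_2\le\|E(\zeta_{12}\zeta_{1k}\mid\tilde\cB_1)\|_2=\|E(\zeta_{1j}\zeta_{1k}\mid\tilde\cB_1)\|_2.
\]
The sum of the squares of the last expression over all $j,k\ne1$ is the second moment of the left side of \eqref{overlap} in the enlarged model. It is at most $Cp^{6/5}$. Dividing by $\lfloor\epsilon p\rfloor$ and using \eqref{uzeta}, we obtain
\begin{equation}\label{Theta}
\sum_{k\ge3}\|\Theta_k\|_2^2\le Cp^{1/5}.
\end{equation}

Return to the original model. Condition first on $\cB_1$ and then on $\cB_2$, both of which contain $\cA$. With copies now taken given $\cB_2$, and $Q=\sum_{l\ge3}\bar u_{2l}\bar u_{2l}^\sharp$, this gives
\[
\sum_{k,l\ge3}\|E(u_{12}u_{1k}\bar u_{2l}\mid\cA)\|_2^2
\le\sum_{k,l\ge3}\|E(\Theta_k\bar u_{2l}\mid\cB_2)\|_2^2
=E\Big(Q\sum_{k\ge3}\Theta_k\Theta_k^\sharp\Big).
\]
Here $Q=O_*(p^{3/5})$ by Step 1, and $\sum_k\Theta_k\Theta_k^\sharp=O_*(p)$. So the event $|Q|>p^{7/10}$ contributes a negligible amount. By \eqref{Theta}, its complement contributes at most $Cp^{9/10}$. This proves \eqref{paths}.

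\step{3}{An inequality for conditional expectations}
Conditional expectations of different scores need not be orthogonal, and the triangle inequality loses too much when they are added. We use the following general fact instead.

Let $J$ be a finite set, and let $\cF_A$, $A\subset J$, be $\sigma$-fields that increase with $A$. For a square integrable $V$ and $0<s\le1$, put
\[
N_s(V)=\sum_{A\subset J}s^{|A|}(1-s)^{|J\setminus A|}\,\|E(V\mid\cF_A)\|_2^2 .
\]
This is nondecreasing in $s$. Suppose that $V_j$, $j\in J$, are square integrable and that $E(V_j\mid\cF_A)=0$ whenever $j\notin A$. Then
\begin{equation}\label{sumineq}
N_s\Big(\sum_jV_j\Big)\le\sum_jN_{es}(V_j),\qquad0<s\le1/e.
\end{equation}
To prove this, put $V=\sum_jV_j$ and $F_A=E(V\mid\cF_A)$. By the hypothesis,
\[
\|F_A\|_2^2=\sum_{j\in A}E\big[V_j(F_A-F_{A\setminus j})\big]
\le\sum_{j\in A}\|E(V_j\mid\cF_A)\|_2\,\big(\|F_A\|_2^2-\|F_{A\setminus j}\|_2^2\big)^{1/2}.
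\]
Let $A$ contain each element independently with probability $y\in[s,es]$, and write $g(y)=N_y(V)$. Differentiating the polynomial $g$ shows that the mean of $\sum_{j\in A}(\|F_A\|_2^2-\|F_{A\setminus j}\|_2^2)$ is $yg'(y)$. If $L$ denotes the right side of \eqref{sumineq}, the Cauchy--Schwarz inequality gives $g(y)^2\le Lyg'(y)$. We may assume $g(s)>0$, and then
\[
\frac1{g(s)}\ge\int_s^{es}\frac{g'(y)}{g(y)^2}\,dy\ge\int_s^{es}\frac{dy}{Ly}=\frac1L,
\]
which is \eqref{sumineq}.

\step{4}{Adding scores}
Let $(D_{kl})$ be either of the two families
\[
\partial_{12}\partial_{1k}\partial_{2l}\quad(k,l\ge3),\qquad\qquad
\partial_{kl}-\theta_{kl}\partial_{kl}^2\quad(k\ne l).
\]
In the second, the coefficient $\theta_{kl}$ is frozen at the matrix where the seminorm is evaluated. We claim that, for any numbers $c_{kl}$,
\begin{equation}\label{add}
\Big[\sum_{k,l}c_{kl}D_{kl}\Big]_\Gamma^2\le C\max_{k,l}c_{kl}^2\cdot\max_{\tilde\Gamma}\sum_{k,l}[D_{kl}]_{\tilde\Gamma}^2 .
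\end{equation}
Here $\tilde\Gamma$ ranges over the enlargements of $\Gamma$, and the last sum is over the indices of $\tilde\Gamma$.

Split the range of $k$ and $l$ into a bounded number of blocks of size at most $\epsilon p/2$. By the triangle inequality over pairs of blocks, we may assume that $c_{kl}=0$ unless $k,l\in J$, where $|J|\le\epsilon p$. Enlarge $\Gamma$ by one index $k^*$ with parent $k$ for each $k\in J$. For $A\subset J$, put $A^*=\{k^*:k\in A\}$ and
\[
\cF_A=\sigma\big(|S_{ij}|:\ i,j\in\{1,\dots,p\}\cup A^*\big).
\]
Set $s=e^{-2}$, $\hat c_{kl}=c_{kl}s^{-|\{k,l\}|}$ and $V_{kl}=\hat c_{kl}U(D_{k^*l^*})$, with scores taken in the enlarged model.

The law of a subset of the columns depends only on the correlations within that subset. Hence $E(V_{kl}\mid\cF_A)=0$ unless $k,l\in A$. Applying \eqref{sumineq} first in $k$ and then in $l$, we get
\[
N_s\Big(\sum_{k,l}V_{kl}\Big)\le\sum_kN_{1/e}\Big(\sum_lV_{kl}\Big)\le\sum_{k,l}N_1(V_{kl})
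=\sum_{k,l}\hat c_{kl}^2[D_{k^*l^*}]_{\tilde\Gamma}^2 .
\]
On the other hand, the columns indexed by $(\{1,\dots,p\}\setminus A)\cup A^*$ have correlation matrix $\Gamma$ once $k^*$ is renamed $k$. Using functions of these columns in \eqref{seminorm} shows that
\[
\Big[\sum_{k,l\in A}\hat c_{kl}D_{kl}\Big]_\Gamma^2\le\Big\|E\Big(\sum_{k,l}V_{kl}\,\Big|\,\cF_A\Big)\Big\|_2^2 .
\]
Average over $A$ with the weights defining $N_s$. The operator on the left has mean $\sum c_{kl}D_{kl}$, so \eqref{add} follows from the convexity of $[\,\cdot\,]_\Gamma^2$.

\step{5}{The power is nearly even in each correlation}
We show that, for $i\ne j$,
\begin{equation}\label{even}
[\partial_{ij}-\theta_{ij}\partial_{ij}^2]_\Gamma^2\le Cp^{-21/20}.
\end{equation}
Take $(i,j)=(1,2)$. For $s_0,s_1,s_2\in[-1,1]$, let $\Gamma^\dagger=\Gamma(s_0,s_1,s_2)$ be obtained by multiplying $\rho_{12}$ by $s_0$, each $\rho_{1k}$ by $s_1$ and each $\rho_{2k}$ by $s_2$, $k\ge3$. Then $\|\Gamma^\dagger-\Gamma\|_F\le Cm^{-1/2}$, so $\Gamma^\dagger\in\cG(2K)$. Let $L=f_{\Gamma^\dagger}/f_\Gamma$, and let $1+\delta_k$ be the eigenvalues of $\Omega\Gamma^\dagger$. Since $\sum\delta_k^2\le C/m$, for each fixed $r$ and large $m$ we have
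\[
E_\Gamma L^r=\prod_k\big\{(1+\delta_k)^{r-1}(1-(r-1)\delta_k)\big\}^{-m/2}\le C_r.
\]
Thus $L=O_*(1)$ under both laws.

Let $F$ be as in \eqref{seminorm}, and put $\beta(\Gamma^\dagger)=E_{\Gamma^\dagger}F$. For an operator $D$, let $g=E_{\Gamma^\dagger}(U(D)\mid\cA)$, with the score taken at $\Gamma^\dagger$. Then
\begin{equation}\label{change}
|D\beta(\Gamma^\dagger)|^2=|E_\Gamma(LgF)|^2\le E_{\Gamma^\dagger}(Lg^2).
\end{equation}
In particular $|\partial_{12}^3\beta(\Gamma^\dagger)|\le C$, and Taylor's formula gives
\begin{equation}\label{taylor}
(\partial_{12}-\theta_{12}\partial_{12}^2)\beta(\Gamma)=\partial_{12}\beta(\Gamma(0,1,1))+O(p^{-1}).
\end{equation}
The function $F$ is unchanged when $X_1$ or $X_2$ changes sign. Hence $\partial_{12}\beta(\Gamma(0,s_1,s_2))$ is odd in $s_1$ and odd in $s_2$, and
\begin{equation}\label{parity}
\partial_{12}\beta(\Gamma(0,1,1))=\int_0^1\!\!\int_0^1D\beta(\Gamma(0,s_1,s_2))\,ds_1ds_2,\qquad
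D=\sum_{k,l\ge3}\theta_{1k}\theta_{2l}\,\partial_{12}\partial_{1k}\partial_{2l}.
\end{equation}
For this $D$, \eqref{add} and \eqref{paths} give $E_{\Gamma^\dagger}g^2\le Cp^{-2}p^{9/10}=Cp^{-11/10}$. Also $g=O_*(p)$, so the event $L>p^{1/20}$ contributes a negligible amount to \eqref{change}. Thus $|D\beta(\Gamma^\dagger)|^2\le Cp^{-21/20}$. Together with \eqref{taylor} and \eqref{parity}, this proves \eqref{even}.

\step{6}{The score of the sign-blind experiment}
Put $\Gamma_s=I+sH\in\cG(K)$ for $0\le s\le1$, and write $E_s$ for the corresponding expectation. We keep $\theta_{ij}$ and $\rho_{ij}$ for the values at $s=1$. By \eqref{add} and \eqref{even},
\[
\Big[\sum_{i<j}\theta_{ij}(\partial_{ij}-s\theta_{ij}\partial_{ij}^2)\Big]_{\Gamma_s}^2\le Cp^{-1}p^2p^{-21/20}=Cp^{-1/20}.
\]
Let $V_s$ be the score of $\sum_{i<j}\theta_{ij}^2\partial_{ij}^2$ at $\Gamma_s$. For bounded $\cA$-measurable $F$ we have shown that
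\begin{equation}\label{ode}
\frac d{ds}E_sF=sE_s(V_sF)+O(p^{-1/40})\|F\|_\infty .
\end{equation}
We next prove that, under $\Gamma_s$,
\begin{equation}\label{score}
V_s=2\tilde W-2s^2v_\Gamma^2+O_*(p^{-1/2})\quad\mbox{and}\quad\tilde W=O_*(1),
\end{equation}
where $\tilde W$ is the $\cA$-measurable statistic
\[
\tilde W=\frac1{2m}\sum_{i<j}\theta_{ij}^2\Big(S_{ij}^2-\frac{S_{ii}S_{jj}}m\Big).
\]
Colons denote Wick products in the entries of $X$ under $\Gamma_s$ (Janson, 1997, Chapter 3). For a tensor $A$ of order four put $\mathcal I(A)=m^{-1}\sum A_{ijkl}\wick{S_{ij}S_{kl}}$. Since $\Gamma_s$ has bounded operator norm, $\mathcal I(A)=O_*(\|A\|_F)$. Take
\[
A=\sum_{i<j}\theta_{ij}^2\,e_i\otimes e_j\otimes e_i\otimes e_j,\qquad\|A\|_F^2=2v_\Gamma^2\le C.
\]
The identity $\partial f/\partial\rho_{ij}=\sum_a\partial^2f/\partial X_{ai}\partial X_{aj}$ gives $V_s=\mathcal I(\Omega^{\otimes4}A)$, where now $\Omega=\Gamma_s^{-1}$. If $\Omega-I$ is applied to one of the four factors of $A$, the summands stay orthogonal, because the other three factors determine $(i,j)$. By \eqref{omega} the result has norm $O(m^{-1/2})$. Telescoping over the four factors gives $V_s=\mathcal I(A)+O_*(m^{-1/2})$.

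Wick's formula also gives
\[
S_{ij}^2-\frac{S_{ii}S_{jj}}m=\wick{S_{ij}^2}-\frac1m\wick{S_{ii}S_{jj}}
+\Big(2m+2-\frac4m\Big)s\rho_{ij}\wick{S_{ij}}+(m^2+m-2)s^2\rho_{ij}^2 .
\]
Multiply by $\theta_{ij}^2/m$ and sum over $i<j$. The four terms become, in order, $\mathcal I(A)$, $O_*(m^{-1})$, $O_*(\sqrt m\max_{i<j}|\rho_{ij}|)=O_*(p^{-1/2})$ and $2s^2v_\Gamma^2+O(m^{-1})$. This proves \eqref{score}.

\step{7}{Integration}
Fix $M\ge1$, and let $\chi_M$ be the piecewise linear function equal to $1$ on $[-M,M]$ and to $0$ outside $[-M-1,M+1]$. For $\cA$-measurable $F$ with $|F|\le1$, put
\[
F_s=F\chi_M(\tilde W)\exp\big\{(1-s^2)\tilde W-\tfrac12(1-s^4)v_\Gamma^2\big\}.
\]
Then $\partial F_s/\partial s=-2s(\tilde W-s^2v_\Gamma^2)F_s$. By \eqref{ode} and \eqref{score}, the total derivative of $E_sF_s$ is at most $C_Mp^{-1/40}$ in absolute value. Writing $\psi_M(y)=\chi_M(y)\exp(y-v_\Gamma^2/2)$, we obtain
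\[
|E_\Gamma F-E_0(F\psi_M(\tilde W))|\le P_\Gamma(|\tilde W|>M)+C_Mp^{-1/40}\le CM^{-2}+C_Mp^{-1/40}.
\]
Under $H_0$, the $S_{ii}$ are independent of $R_n$ and the $r_{ij}$ are pairwise independent. Hence
\[
\tilde W-W_\Gamma=\frac12\sum_{i<j}\theta_{ij}^2(mr_{ij}^2-1)\Big(\frac{S_{ii}S_{jj}}{m^2}-1\Big)
\]
has second moment $O(m^{-1})$. Choose for $F$ the sign of $\Lambda_\Gamma-\psi_M(W_\Gamma)$, which is a function of the squared correlations. Since $\psi_M$ is Lipschitz,
\[
\limsup_{n\to\infty}E_0|\Lambda_\Gamma-\psi_M(W_\Gamma)|\le CM^{-2}.
\]
As $M$ is arbitrary and $W_\Gamma$ is tight, this proves \eqref{lan} and the uniform integrability of $\Lambda_\Gamma$.

Suppose that $v_\Gamma\to v$ and $W_\Gamma\overset d\to W$ along a subsequence. We have $W_{\Gamma_s}=s^2W_\Gamma$, $v_{\Gamma_s}=s^2v_\Gamma$ and $E_0\Lambda_{\Gamma_s}=1$. Applying what has just been proved to $\Gamma_s$ gives $Ee^{\lambda W}=e^{\lambda^2v^2/2}$ for $0\le\lambda\le1$. Hence $W$ is $N(0,v^2)$. Finally, \eqref{env} follows from the Neyman--Pearson lemma and Le Cam's third lemma, applied along subsequences on which $v_\Gamma$ converges. \hfill$\blacksquare$

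\bigskip
\noindent{\bf Proof of Theorem~\ref{thm2}.}

Passing to subsequences, we may assume that $a_\Gamma\to a$ and $v_\Gamma\to v$. Note that $\bar\Gamma\in\cG(2K)$ for large $n$, and that $v_{\bar\Gamma}=a_\Gamma$.

(i) We use the two-permutation device of Hoeffding (1952). Let $\pi$ and $\sigma$ be independent uniform permutations, independent of the data, and put $\Gamma^\pi=(\rho_{\pi(i)\pi(j)})$. The sum
\[
\frac12\sum_{i<j}\theta_{\pi(i)\pi(j)}^2\theta_{\sigma(i)\sigma(j)}^2
\]
has mean $a_\Gamma^2$. Its terms are $O(p^{-2})$, and two terms with disjoint index pairs have covariance $O(p^{-5})$. So its variance is $O(p^{-1})$, and it tends to $a^2$ in probability.

Fix sequences of permutations for which this sum tends to $a^2$. For sufficiently small $\lambda_0,\lambda_1,\lambda_2\ge0$, the combination $\lambda_0W_{\bar\Gamma}+\lambda_1W_{\Gamma^\pi}+\lambda_2W_{\Gamma^\sigma}$ equals $W_{\Gamma^\dagger}$ for a matrix $\Gamma^\dagger\in\cG(2K)$. Indeed, take as its off-diagonal entries the square roots of the same combination of the squared entries; then $\|\Gamma^\dagger-I\|_F\le K(\lambda_0+\lambda_1+\lambda_2)^{1/2}$.

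As in Step 7, Theorem~\ref{thm1} now determines, on a box with nonempty interior, the moment generating function of every limit law of $(W_{\bar\Gamma},W_{\Gamma^\pi},W_{\Gamma^\sigma})$ under $H_0$. The limit is centered normal, with variances $a^2,v^2,v^2$ and all three covariances equal to $a^2$. Thus $W_{\Gamma^\pi}-W_{\bar\Gamma}$ and $W_{\Gamma^\sigma}-W_{\bar\Gamma}$ are asymptotically independent $N(0,v^2-a^2)$ variables.

By \eqref{lan}, the pair $(\Lambda_{\Gamma^\pi}/\Lambda_{\bar\Gamma},\Lambda_{\Gamma^\sigma}/\Lambda_{\bar\Gamma})$, with random $\pi$ and $\sigma$, converges in law to two independent copies of a positive variable $L$ with $EL=1$. Computing two moments shows that, for every $M$,
\[
E_\pi\min(\Lambda_{\Gamma^\pi}/\Lambda_{\bar\Gamma},M)\to E\min(L,M)\quad\mbox{in probability under }H_0.
\]
Letting $M\to\infty$, we find that $(1-E_\pi\Lambda_{\Gamma^\pi}/\Lambda_{\bar\Gamma})_+\to0$ in probability. Since $\Lambda_{\bar\Gamma}$ is uniformly integrable and both densities have mean one,
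\[
E_0|E_\pi\Lambda_{\Gamma^\pi}-\Lambda_{\bar\Gamma}|=2E_0(\Lambda_{\bar\Gamma}-E_\pi\Lambda_{\Gamma^\pi})_+\to0.
\]
A symmetric sign-blind test has $E_\Gamma\phi_n=E_0(\phi_nE_\pi\Lambda_{\Gamma^\pi})$. This gives the first assertion, and \eqref{ump} follows from \eqref{env} applied to $\bar\Gamma$.

(ii) The four tests are symmetric and sign-blind, so we may replace $\Gamma$ by $\bar\Gamma$. Under $H_0$, the $r_{ij}^2$ are pairwise independent with the $\mathrm{Beta}(\frac12,\frac{n-2}2)$ distribution. Its moments give, for $n\ge7$,
\[
W_{\bar\Gamma}=a_\Gamma\sqrt{\frac{n-2}{n+1}}\;t^*_{np},\qquad
E_0(t^*_{np}T^*_{np})=\sqrt{\frac{(n+1)(n-6)}{(n-2)(n-3)}}\to1 .
\]
Hence $T^*_{np}-t^*_{np}\to0$ in probability under $H_0$. Also $t^*_{np}\overset d\to N(0,1)$ under $H_0$ (Chang and Qi, 2017, Theorem 2.3). By \eqref{lan} and Le Cam's third lemma, both statistics converge to $N(a,1)$ under $\bar\Gamma$. The chi-square versions compare them with critical values that tend to $z_\alpha$, so all four powers tend to $\Phi(a-z_\alpha)$. \hfill$\blacksquare$

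\bigskip
\noindent{\bf Proof of Theorem~\ref{thm3}.}

(i) Let $(\varepsilon_{ij})$ be a symmetric matrix of signs with unit diagonal. Suppose that $\varepsilon_{ij}\varepsilon_{jk}\varepsilon_{ik}=-1$ for some triple, say $\{1,2,3\}$. The determinant of $(\varepsilon_{ij}S_{ij})_{i,j\le n}$ is a polynomial in $X$. It equals $-4$ when $X_1=X_2=X_3$ and $X_3,\dots,X_n$ are orthonormal, which is possible in $\mathbb R^{n-1}$. So it is almost surely nonzero, and $(\varepsilon_{ij}r_{ij})$ has rank at least $n$.

If there is no such triple, then $\varepsilon_{ij}=\varepsilon_{1i}\varepsilon_{1j}$, and $(\varepsilon_{ij}r_{ij})$ has the same spectrum as $R_n$. Now consider the finitely many symmetric matrices with unit diagonal, absolute entries $|r_{ij}|$ and rank less than $n$. One of them is $R_n$, and almost surely they all have the same spectrum. This common spectrum, replaced by zero when it is not defined, is the required function.

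(ii) Write $\rho=\kappa/(p+\kappa)$. The matrix $\Gamma/(1-\rho)$ has one eigenvalue $1+\kappa$ and all others equal to $1$. Since $\kappa>\sqrt c$, Baik and Silverstein (2006) show that $\lambda_{\max}(S/m)$ tends in probability to $(1+\kappa)(1+c/\kappa)$. Under $H_0$ the limit is the smaller number $(1+\sqrt c)^2$ (Geman, 1980). As $\max_i|S_{ii}/m-1|\to0$ in probability, the same limits hold for $\lambda_{\max}(R_n)$. Any threshold between them gives size tending to zero and power tending to one. For $p\ge n$, part (i) applies to this test.

It remains to find the power of Schott's test. Write $X_j=\sqrt{1-\rho}\,Z_j+\sqrt\rho\,Z_0$ with independent standard normal vectors $Z_j$, and rotate $Z_0$ onto the first axis. Then $X_j/|X_j|=(\eta_j,\omega_jw_j)$, where $\omega_j=(1-\eta_j^2)^{1/2}$ and the $w_j$ are independent uniform unit vectors in $\mathbb R^{m-1}$, independent of the $\eta_j$. Since $\rho|Z_0|^2\to\kappa/c$ in probability, we have $\max_j\eta_j^2=O_P(m^{-1}\log m)$ and $\sum_j(\eta_j^2-1/m)\to\kappa$ in probability. Expanding the squares gives
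\begin{align*}
t_{np}-\frac{p(p-1)}{2m}={}&\sum_{i<j}\omega_i^2\omega_j^2\Big((w_i'w_j)^2-\frac1{m-1}\Big)
+2\sum_{i<j}\eta_i\eta_j\omega_i\omega_j\,w_i'w_j\\
&+\frac m{m-1}\sum_{i<j}\Big(\eta_i^2-\frac1m\Big)\Big(\eta_j^2-\frac1m\Big).
\end{align*}
The last term tends to $\kappa^2/2$. Given the $\eta_j$, each of the first two sums has centered, uncorrelated summands. Their conditional variances show that the second sum is $o_P(1)$, and that deleting the factors $\omega_i^2\omega_j^2$ changes the first by $o_P(1)$. What remains of the first sum is Schott's centered null statistic for sample size $n-1$, which converges to $N(0,c^2)$ (Schott, 2005). The null variance of $t_{np}$ also tends to $c^2$. Hence $t^*_{np}\overset d\to N(\kappa^2/(2c),1)$. \hfill$\blacksquare$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aizenman, M. and Barsky, D. J. (1987). Sharpness of the phase transition in percolation models. \emph{Comm. Math. Phys.} 108, 489--526.

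Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 1643--1697.

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97, 1382--1408.

Bangachev, K. and Bresler, G. (2023). Random algebraic graphs and their convergence to Erd\H{o}s--R\'enyi. arXiv:2305.04802.

Bubeck, S., Ding, J., Eldan, R. and R\'acz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49, 503--532.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19, 2359--2388.

Chang, S. and Qi, Y. (2017). On tests for complete independence of normal random vectors. arXiv:1704.01673.

Cutting, C., Paindaveine, D. and Verdebout, T. (2022). Testing uniformity on high-dimensional spheres: the non-null behaviour of the Bingham test. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 58, 567--602.

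Geman, S. (1980). A limit theorem for the norm of random matrices. \emph{Ann. Probab.} 8, 252--261.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23, 169--192.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} 28, 804--847.

Leung, D. and Shao, Q.-M. (2019). Asymptotic power of Rao's score test for independence in high dimensions. \emph{Bernoulli} 25, 241--263.

Mao, G. (2014). A new test of independence for high-dimensional data. \emph{Statist. Probab. Lett.} 93, 14--18.

Mondelli, M. and Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.} 19, 703--773.

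Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 385--403.

Mossel, E., Sly, A. and Sohn, Y. (2024). Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 1204--1231.

Russo, L. (1981). On the critical percolation probabilities. \emph{Z. Wahrsch. Verw. Gebiete} 56, 229--237.

Schott, J. R. (2005). Testing for complete independence in high dimensions. \emph{Biometrika} 92, 951--956.

}

\end{document}
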